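# A Square-Root Law for the Price of a Deadline in PAC Best Arm Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $(\epsilon,\delta)$-PAC best arm identification with sub-Gaussian rewards and a deadline of $T$ rounds. The deadline is known to cost at most a factor $\tilde O(\epsilon^{-2/T})$ over the sum of inverse squared gaps. That sum is the sequential complexity of Gaussian arms, but sequential algorithms can do much better on other sub-Gaussian arms. We ask what the deadline costs relative to them. When there are many arms, the answer is $\tilde\Theta(\epsilon^{-\alpha_T})$ for an explicit sequence $\alpha_T=2,\frac43,\frac{12}{11},\frac{12}{13},\dots$ with $\alpha_T\sim\sqrt{2/T}$. Consequently, about $\log^2(1/\epsilon)$ rounds, rather than $\log(1/\epsilon)$, are necessary and sufficient to match sequential sampling up to logarithmic factors. The upper bound is attained by a racing algorithm that samples arms in inverse proportion to their rank. The lower bound holds for every $T$ and every adaptive, randomized algorithm.

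## 1 Introduction

In PAC best arm identification (BAI), a learner samples from $n$ unknown distributions $\nu=(\nu_1,\dots,\nu_n)$ with means $\mu_i$. With probability $1-\delta$, it must name an arm whose mean is within $\epsilon$ of the largest. Motivated by clinical trials and cloud experiments, Thananjeyan et al. [1] allow any number of simultaneous pulls but only $T$ rounds. Their algorithm, EBR, uses $\tilde O(\epsilon^{-2/T}H(\nu))$ pulls on every sub-Gaussian instance. Here, up to a factor of 4,
$$H(\nu)=\sum_{i=1}^n\min\{\Delta_i^{-2},\epsilon^{-2}\},$$
where $\Delta_i$ is the gap between arm $i$ and the best other arm. They prove matching lower bounds in two special cases, and they interpret the ratio to $H(\nu)$ as the loss relative to sequential sampling.

This interpretation is right for Gaussian arms. On the full sub-Gaussian class, $H(\nu)$ can greatly overstate the sequential cost. Two examples show how.

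**Low variance:** An arm with nearly constant rewards can be located to within $s$ using roughly $1/s$ pulls.

**Ceilings:** Suppose an arm returns one of two values that are far apart. The sub-Gaussian constraint then limits how likely the rarer, larger value can be, which puts a ceiling $y$ on the mean. Verifying that the mean is below $y+s$ takes roughly $1/s$ pulls, although locating the mean to within $s$ takes $1/s^2$.

We therefore ask: *what does a deadline cost, compared with what sequential algorithms actually achieve on this class?* The exponent of $1/\epsilon$ changes as follows.

| $T$ | 1 | 2 | 3 | 4 | $T\to\infty$ |
|---|---|---|---|---|---|
| relative to $H(\nu)$ [1] | 2 | 1 | 2/3 | 1/2 | $2/T$ |
| relative to sequential sampling | 2 | 4/3 | 12/11 | 12/13 | $\sqrt{2/T}+O(1/T)$ |

**Our contributions:** ***(i)*** In Section 2 we define a distribution-dependent complexity $H^*(\nu)$. It is attained, up to logarithms, by a PAC algorithm with enough rounds. No $\delta$-correct sequential algorithm beats it by more than a constant factor on any instance. ***(ii)*** In Section 3 we give a $T$-round algorithm, Harmonic Racing, with cost $\tilde O(\epsilon^{-\alpha_T}H^*(\nu))$. ***(iii)*** In Section 4 we prove that the exponent $\alpha_T$ is optimal for every $T$.

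### 1.1 Related work

The worst-case cost of BAI in few rounds was studied in [2, 3]. For gap-dependent cost, Tao et al. [4] show that nearly $\log(1/\Delta)$ rounds are needed to approach the sequential rate. Later work treats the limit $\delta\to0$ [5], instance-dependent numbers of rounds [6], and general identification tasks [7]. The benchmarks in these papers depend only on the means.

Distribution-dependent complexities are standard in sequential problems [8, 9]. Agrawal et al. [10] attain one for a nonparametric moment class as $\delta\to0$. They use batches to save computation, with no deadline. We know of no earlier trade-off between a deadline and such a nonparametric complexity.

We borrow several ideas. The Hellinger modulus is due to Donoho and Liu [11]. Compton and Valiant [12] attain such a modulus in location problems by counting samples in intervals, building on the fact that threshold tests nearly preserve Hellinger distance [13]. Our Lemma 3 is an analogue for the convex order. Sampling in inverse proportion to rank appears in fixed-budget BAI [14, 15]. Each group in our hard instance is a hierarchy of the kind used in [4].

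## 2 Problem setup

We rescale so that $\sigma=1$. Let $\mathcal G$ be the set of laws $P$ on $\mathbb R$, with mean $\mu(P)$, such that $\mathbb E_Pe^{\lambda(X-\mu(P))}\le e^{\lambda^2/2}$ for all $\lambda$. An instance is $\nu\in\mathcal G^n$ with $n\ge2$, and $*$ denotes a fixed best arm. In [1] the means lie in $[0,1]$. Our algorithm does not need this, and our hard instances satisfy it.

In each round the algorithm decides how often to pull each arm, using earlier rounds and internal randomness. Its cost $\widetilde N_T$ is the total number of pulls. For $\epsilon,\delta\in(0,1)$, it is $(\epsilon,\delta)$-PAC if on every instance it returns an arm with $\mu_i>\mu_*-\epsilon$ with probability at least $1-\delta$.

Let $\mathcal L=\log(enT/(\epsilon\delta))$. Tildes on $O,\Omega,\Theta$ hide factors polynomial in $T$ and $\mathcal L$, and $c,C$ are positive absolute constants. Write $h^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$ and
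$$\overline\mu(P,N)=\sup\{\mu(Q):Q\in\mathcal G,\ h^2(P,Q)\le1/N\}.$$
Define $\underline\mu(P,N)$ as the corresponding infimum. These are the extreme means that about $N$ samples from $P$ cannot exclude.

**Definition 1 (Sequential complexity).** A *certificate* for $\nu$ is a vector $(N_i)\in[1,\infty)^n$ such that, for every $j\ne*$,
$$N_j\ge\epsilon^{-2}\qquad\text{or}\qquad\overline\mu(\nu_j,N_j)\le\underline\mu(\nu_*,N_*).\tag{1}$$
We let $H^*(\nu)$ be the infimum of $\sum_iN_i$ over certificates.

Like $H$, this is the cost of separating the best arm from the others, capped at $\epsilon^{-2}$ per competitor. For means in $[0,1]$ we have $H^*\le36H$, and for unit-variance Gaussian arms $H\le2H^*$ (Appendix A.1).

**Challenges:** We give the intuition for $T=2$. Suppose most arms have mean $\frac12-\epsilon$ and a ceiling at $\frac12$, and the first round gives $m$ pulls to each arm. If one arm is far ahead, then $H^*=O(n)$ and the ratio is already $m$.

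Now suppose one arm, hidden among a few similar ones, leads by about $m^{-1/2}$. The first round cannot distinguish this from having no leader, so the second round must buy $n\epsilon^{-2}$ pulls. This instance has $H\approx nm$, but the ceilings give $H^*\approx n\sqrt m$. Balancing $m$ against $\epsilon^{-2}/\sqrt m$ yields the ratio $\epsilon^{-4/3}$.

With more rounds, the algorithm must rule out such a leader before each increase in spending. Each of these searches itself takes many rounds.

**Summary of results:** Theorem 1 bounds $\widetilde N_T/H^*(\nu)$ from above, Theorem 2 justifies the benchmark, and Theorem 3 matches Theorem 1. Theorems 1 and 3 rest on the same recursion.

**Definition 2 (The schedule).** Given $r\in(0,1]$, let $b_0=0$ and $F_0=0$. For $t\ge1$, let
$$x_t=\min\{1,r+b_{t-1}\},\qquad F_t(b)=\sum_{k\le t}(x_k-b)_+,$$
$$b_t=\min\big\{b\in[0,1]:F_t(b)\le\min(b,1-b)\big\}.$$
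Let $r_T$ be the unique $r$ with $r+b_{T-1}=1$, and let $\alpha_T=2r_T$. From now on, $x_t,b_t,F_t$ refer to $r=r_T$.

Lemma 1 shows that this is well defined and that
$$\sqrt{2/T}\ \le\ \alpha_T\ \le\ \sqrt{2/T}+4/T.\tag{2}$$

## 3 Algorithm and upper bounds

The algorithm needs confidence intervals that adapt to the whole distribution. Define
$$d_{\rm int}(P,Q)=\sup_J\big|\arcsin\sqrt{P(J)}-\arcsin\sqrt{Q(J)}\big|,$$
where $J$ ranges over closed intervals. Let $\delta'=\delta\epsilon^2/(nT)$.

To *query an arm at level* $N\in[1,\epsilon^{-2}]$, draw $m=\lceil C_1\mathcal L^3N\rceil$ fresh samples, with empirical law $\hat P$. Return the infimum $\ell$ and supremum $u$ of the means of the laws in
$$\Big\{Q\in\mathcal G:\ d_{\rm int}(\hat P,Q)\le C_0\sqrt{\log(2m/\delta')/m}\Big\}.\tag{3}$$
If this set is empty, return anything. The absolute constants $C_0,C_1$ are fixed in Appendix A.2.

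**Algorithm 1 (Harmonic Racing).** Set $U=\epsilon^{-2}$, $S_1=[n]$, and $[\ell_i,u_i]=[-\infty,\infty]$ for all $i$. For $t=1,\dots,T$:

1. Rank the arms of $S_t$ by decreasing $u_i$, breaking ties arbitrarily.
2. In parallel, query the arm of rank $k$ at level $\min\{U,\ |S_t|U^{x_t}/k\}$.
3. Update $\ell_i$ to the largest lower bound returned so far for arm $i$, and $u_i$ to the smallest upper bound. Let $\hat\imath\in\arg\max_{i\in S_t}\ell_i$.
4. If $t=T$, or if $u_j<\ell_{\hat\imath}+\epsilon$ for all $j\in S_t\setminus\{\hat\imath\}$, return $\hat\imath$.
5. Set $S_{t+1}=\{\hat\imath\}\cup\{i\in S_t:u_i\ge\ell_{\hat\imath}\}$.

**Theorem 1.** *For every $\nu\in\mathcal G^n$, with probability at least $1-\delta$, Algorithm 1 returns an $\epsilon$-optimal arm and*
$$\widetilde N_T\le C\,T\mathcal L^4\,\epsilon^{-\alpha_T}H^*(\nu).$$
*The same bound holds for $\mathbb E_\nu[\widetilde N_T]$.*

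**Remark 1.** For $T=\lceil\log^2(e/\epsilon)\rceil$, (2) gives $\epsilon^{-\alpha_T}\le e^6$. Hence a single PAC algorithm, which we call $A_\infty$, has cost within polylogarithmic factors of $H^*(\nu)$ on every instance.

**Comparison to prior work:** EBR gives all surviving arms the same number of pulls, and its intervals have widths that depend only on that number. Algorithm 1 instead looks much more closely at its most promising arms. Neither guarantee implies the other. EBR has the better bound on Gaussian arms, while $H/H^*$ can be of order $1/\epsilon$ on arms with ceilings (Lemma 7).

**Proof sketch for Theorem 1:** Suppose $s$ arms survive round $t$, and write $H^*=sU^b$. A certificate cannot give many pulls to many arms, so the set of arms with $u_i\ge\mu_*$ shrinks. As it shrinks, the best arm rises in rank, and round $k$ multiplies its level by $U^{x_k-b}$. After $t$ rounds its level is $U^{b+F_t(b)}$.

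Level $U$ ends the race. Level $U^{2b}$ locates $\mu_*$ well enough to eliminate the typical survivor. Since neither has happened, $F_t(b)\le\min(b,1-b)$, that is, $b\ge b_t$. So round $t+1$ costs about $U^rH^*$ at most.

The square root comes from an area computation. Each round adds a triangle of area about $r^2/2$ under the graph of $\min(b,1-b)$, and that region has area $1/4$.

## 4 Lower bounds

We first show that $H^*$ is not an overestimate of the kind $H$ is. Call a sequential algorithm *$\delta$-correct* if, on every instance, it returns a suboptimal arm with probability at most $\delta$. It is not required to stop on every instance.

**Theorem 2.** *Let $\delta\le1/10$, and let $\nu$ have a unique best arm. Every $\delta$-correct sequential algorithm makes at least $H^*(\nu)/1280$ pulls in expectation on $\nu$.*

Algorithm 1 is therefore within $\tilde O(\epsilon^{-\alpha_T})$ of every such algorithm, even one tuned to $\nu$. Our main hardness result matches Theorem 1.

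**Theorem 3.** *Let $T\ge1$, $\epsilon\le1/8$, $\delta\le1/3$ and $n\ge32T^4/\epsilon$. Let $A$ be a $T$-round algorithm that is $(\epsilon,\delta)$-PAC on all instances with means in $[\frac14,\frac34]$. Then there is such an instance $\nu$ on which, with probability at least $1/(4T)$,*
$$\widetilde N_T\ge c\,T^{-11}\epsilon^{-\alpha_T}H^*(\nu).$$

In particular, for such $n$, every $T$-round PAC algorithm has expected cost $\tilde\Omega(\epsilon^{-\alpha_T})$ times that of $A_\infty$ on some instance. This conclusion does not depend on the choice of benchmark.

**Corollary 1.** *Let $\rho_T=\inf_A\sup_\nu\mathbb E_{A,\nu}[\widetilde N_T]/H^*(\nu)$, where $A$ ranges over $T$-round $(\epsilon,\delta)$-PAC algorithms.*

***(i)*** *Under the assumptions of Theorem 3,*
$$c\,T^{-12}\epsilon^{-\alpha_T}\le\rho_T\le C\,T\mathcal L^4\epsilon^{-\alpha_T}.$$

***(ii)*** *Fix $\delta\le1/3$ and $a>6$, and let $n=\lceil\epsilon^{-2}\rceil$. As $\epsilon\to0$, the least $T$ with $\rho_T\le\log^a(1/\epsilon)$ is*
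$$\Theta\bigg(\Big(\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)}\Big)^2\bigg).$$

Part (i) combines Theorems 1 and 3. Part (ii) follows by inserting (2) into (i) for $T\le\log^2(1/\epsilon)$.

**Comparison to prior work:** The ratio lower bounds in [1] concern two arms, and require either $T=2$ or batch sizes fixed in advance. The round lower bounds in [4, 7] are at most logarithmic in the inverse gap. A quadratic bound is impossible relative to $H$, since $2\log(1/\epsilon)$ rounds remove the factor $\epsilon^{-2/T}$ [1]. With that many rounds, Corollary 1 still gives a loss of $\exp\big((1-o(1))\sqrt{\log(1/\epsilon)}\big)$.

### 4.1 Proof sketch for Theorem 3

We split the arms into groups $0,\dots,T$ with decreasing ceilings. Under a null prior all means are at most $\frac12-\epsilon$, and the last group forces about $n\epsilon^{-2}$ pulls.

Now plant one arm at the ceiling of group $g<T$. All later groups can then be dismissed cheaply through their ceilings, and $H^*$ falls to about $n\epsilon^{-2b_g}$. Group $g$ contains progressively rarer decoys that lie progressively closer to its ceiling. They hide the planted arm for $g$ rounds from any algorithm that has stayed on schedule so far.

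A competitive algorithm must therefore stay on schedule in round $g+1$ even under the null. It then cannot afford the last group.

## 5 Conclusion

For many sub-Gaussian arms, a deadline of $T$ rounds costs a factor $\tilde\Theta(\epsilon^{-\alpha_T})$ relative to sequential sampling, with $\alpha_T\sim\sqrt{2/T}$. The same holds for arms with variance at most one (Appendix B.4). The extra cost comes from arms near the boundary of the class, which are cheap to dismiss only after a better arm has been found.

We have not determined the exponent when $n$ is a small power of $1/\epsilon$. We have also not optimized the factors in $T$ and $\mathcal L$, studied how to compute (3) efficiently, or run simulations.

## A Proof of Theorem 1

We use the following standard facts. The distance $h$ is a metric, and $h^2/2\le\mathrm{TV}\le h$. Its square is convex, weakly lower semicontinuous, subadditive over products, and does not increase under Markov kernels. Laws in $\mathcal G$ have variance at most 1.

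### A.1 Preliminaries

**Lemma 1.** *The value $r_T$ is well defined and (2) holds. The sequences $x_t,b_t$ are nondecreasing and $x_T=1$. For $1\le t\le T$,*
$$x_t=r_T+b_{t-1},\qquad b_t\le x_t,\qquad b_t+F_t(b_t)=\min(2b_t,1).\tag{4}$$

*Proof.* Fix any $r\in(0,1]$ and let $\phi(b)=\min(b,1-b)$. Since $F_t\ge F_{t-1}$, both sequences are nondecreasing. Hence $F_t(x_t)=0$, which gives $b_t\le x_t$.

With $\Sigma_j=x_t+\dots+x_{t-j+1}$, we have $F_t(b)=\max_{0\le j\le t}(\Sigma_j-jb)$. So for $b\in[0,1]$, the inequality $F_t(b)\le\phi(b)$ holds exactly when
$$b\ge b_t=\max\Big\{\max_{1\le j\le t}\frac{\Sigma_j}{j+1},\ \max_{2\le j\le t}\frac{\Sigma_j-1}{j-1}\Big\}.$$
As $b_t>0$, continuity gives $F_t(b_t)=\phi(b_t)$.

By induction, $b_t$ is continuous and nondecreasing in $r$, and tends to 0 with $r$. Thus $r+b_{T-1}=1$ has a unique root. At this root $r+b_{t-1}\le1$ for all $t\le T$, which proves (4).

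For (2), take $r=r_T$ and let $\Phi_t=\int_0^1\min(F_t,\phi)$. At step $t$ the integrand is unchanged on $[0,b_{t-1}]$. On $[b_{t-1},1]$ it increases by at most $(x_t-b)_+$, with equality on $[b_t,1]$. On $[b_{t-1},1]$ the function $(x_t-b)_+$ is at most $r$ and has integral $r^2/2$. Therefore
$$r^2/2-r(b_t-b_{t-1})\le\Phi_t-\Phi_{t-1}\le r^2/2.$$
Summing the left inequality gives $Tr^2/2-r\le\Phi_T\le1/4$, so $r\le1/\sqrt{2T}+2/T$. Summing the right one gives
$$(T-1)r^2/2\ge\Phi_{T-1}\ge\int_0^{1-r}\phi\ge1/4-r^2/2,$$
so $r\ge1/\sqrt{2T}$. ∎

**Lemma 2.** *If $P,Q\in\mathcal G$ and $h^2(P,Q)\le1/2$, then $|\mu(P)-\mu(Q)|\le3h(P,Q)$.*

*Proof.* Let $D$ be the distance between the means and $z$ their midpoint. By Cauchy–Schwarz,
$$D^2=\Big(\int(x-z)(dP-dQ)\Big)^2\le2h^2\int(x-z)^2(dP+dQ)\le h^2(4+D^2).$$
Hence $D^2\le8h^2$. ∎

We can now compare $H^*$ with $H$. For means in $[0,1]$, Lemma 2 shows that $N_i=\min(\epsilon^{-2},36\Delta_i^{-2})$ is a certificate, so $H^*\le36H$.

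Shifting a unit-variance Gaussian by $a$ gives $h^2\le a^2/4$. For such arms, (1) therefore forces $N_j\ge\min(\epsilon^{-2},\Delta_j^{-2})$ for $j\ne*$. The best arm's term in $H$ equals that of the runner-up, so $H\le2H^*$.

### A.2 Correctness of confidence intervals

A law in the set (3) can be far from the true law in Hellinger distance. The next lemma shows that its mean is nevertheless the mean of a nearby law in $\mathcal G$.

**Lemma 3.** *Let $P,Q\in\mathcal G$ and $0<\beta\le1/2$, with $d_{\rm int}(P,Q)\le\beta$. There is $Q'\in\mathcal G$ with $\mu(Q')=\mu(Q)$ and $h^2(P,Q')\le7\beta^2\log(e/\beta)$.*

*Proof.* Let $\mathcal B$ be the set of all laws within this squared distance of $P$. It is convex and weakly closed.

**Part 1.** Let $\psi$ be a finite convex combination of functions $x\mapsto|x-z|$. We construct $R\in\mathcal B$ with $\mathbb E_R\psi\le\mathbb E_Q\psi$.

The function $\psi$ has a minimizer $x_0$, and its sublevel sets are closed intervals. Let $X\sim P$, and let $G$ be the distribution function of $\psi(X)$. Breaking ties at random gives a uniform variable $W$ on $[0,1]$ such that, for each $y$, $\{\psi(X)\le y\}=\{W\le G(y)\}$ almost surely.

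The angle $\Theta=\arcsin\sqrt W$ has density $p(\theta)=\sin2\theta$ on $[0,\pi/2]$. Put $q(\theta)=(\sin(2\theta+2\beta))_+$ and
$$R(E)=\sin^2\!\beta\cdot\mathbf 1\{x_0\in E\}+\mathbb E\Big[\mathbf 1\{X\in E\}\frac{q(\Theta)}{p(\Theta)}\Big].$$
Since $\sin^2\beta+\int_0^\theta q=\sin^2\min(\theta+\beta,\pi/2)$, this is a probability measure. For $y\ge\psi(x_0)$,
$$R(\psi\le y)=\sin^2\min\big(\arcsin\sqrt{G(y)}+\beta,\ \pi/2\big)\ge Q(\psi\le y),$$
where the inequality uses $d_{\rm int}(P,Q)\le\beta$. Thus $\mathbb E_R\psi\le\mathbb E_Q\psi$.

By data processing, $h^2(P,R)\le\sin^2\beta+\int_0^{\pi/2}(\sqrt p-\sqrt q)^2$. We have $|p-q|\le2\beta$ and $p(\theta)\ge4\theta'/\pi$, where $\theta'=\min(\theta,\pi/2-\theta)$. So the integrand is at most $\min(2\beta,\pi\beta^2/\theta')$. Splitting the integral at $\theta'=\beta$ gives
$$h^2(P,R)\le5\beta^2+2\pi\beta^2\log(1/\beta).$$
Hence $R\in\mathcal B$.

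**Part 2.** For $z\in\mathbb R$ and $\xi>0$, let
$$K_{z,\xi}=\{R\in\mathcal B:\mathbb E_R|X-z|\le\mathbb E_Q|X-z|+\xi\}.$$
These sets are tight and weakly closed, hence compact.

Fix $z_1,\dots,z_k$ and $\xi>0$. As $R$ ranges over the laws in $\mathcal B$ with finite mean, the vectors $(\mathbb E_R|X-z_j|-\mathbb E_Q|X-z_j|)_{j\le k}$ form a convex set. If this set missed $(-\infty,\xi)^k$, separation would give a probability vector whose inner product with each of its points is at least $\xi$. That contradicts Part 1.

So the sets $K_{z,\xi}$ have the finite intersection property, and they share a point $Q'$. It satisfies $\mathbb E_{Q'}|X-z|\le\mathbb E_Q|X-z|$ for all $z$. Letting $z\to\pm\infty$ shows that the means agree. For laws with equal means, these inequalities imply $\mathbb E_{Q'}f\le\mathbb E_Qf$ for every convex $f$ [16, Section 3.A]. Taking $f(x)=e^{\lambda x}$ gives $Q'\in\mathcal G$. ∎

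The next lemma shows that ceilings are never rigid. A perturbation of size $\eta$ can always raise the mean by nearly $\eta$.

**Lemma 4.** *Let $Q\in\mathcal G$, $\eta\in(0,1/2]$ and $a=\sqrt{2\log(2/\eta^2)}$. There is $Q'\in\mathcal G$ with $h^2(Q,Q')\le6\eta$ and $\mu(Q')=\mu(Q)+\eta/(8a)$.*

*Proof.* Assume $\mu(Q)=0$ and let $X\sim Q$, so that $\mathbb P(|X|>a)\le\eta^2$. Let $E$ be the union of $\{|X|>a\}$ and an independent event of probability $\eta$. Then $\eta\le\mathbb P(E)\le2\eta$. By Cauchy–Schwarz,
$$|\mathbb E[X;E]|=(1-\eta)\,\big|\mathbb E[X;|X|>a]\big|\le\eta.$$
Let $Y=\mathbb E[X\mid E]$ on $E$, and $Y=X$ otherwise. Then $|Y|\le a$ and $\mathbb EY=0$. By Jensen's inequality, $\mathbb Ee^{\lambda Y}\le e^{\lambda^2/2}$.

Let $Z$ equal $z=1/(8a)$ with probability $\eta$, independently of $Y$, and let $Z=Y$ otherwise. Its law $Q'$ has mean $\eta z$, and $\mathrm{TV}(Q,Q')\le3\eta$. It remains to check that $Q'\in\mathcal G$.

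For $|\lambda|\ge4a$, the required bound follows from $|Z-\eta z|\le2a$. Otherwise $v=\lambda z\in[-\frac12,\frac12]$, so $\log(1+v)\ge v-v^2\ge v-\lambda^2/2$. Therefore
$$\mathbb Ee^{\lambda Z}\le e^{\lambda^2/2}\big(1-\eta+\eta e^{v-\lambda^2/2}\big)\le e^{\lambda^2/2}(1+\eta v)\le e^{\lambda^2/2+\lambda\eta z}.\qquad∎$$

Set $\kappa=1/\big(192\sqrt{2\log(1152\epsilon^{-4})}\big)$.

**Lemma 5.** *For suitable $C_0,C_1$, a query of $P\in\mathcal G$ at level $N$ satisfies the following with probability at least $1-\delta'$:*

*(a) $\ell\le\mu(P)\le u$ and $u-\ell<\kappa/\sqrt N$;*

*(b) $\ell\ge\underline\mu(P,N')$ for all $N'\in[1,N]$;*

*(c) $u\le\overline\mu(P,N')-\kappa/N'$ for all $N'\in[1,N]$.*

*Proof.* We use the Vapnik–Chervonenkis relative deviation bounds [17, Theorem 5.1]. For a class of sets of constant VC dimension, with probability $1-\delta'$, every set $J$ in the class satisfies
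$$|\hat P(J)-P(J)|\le C\sqrt{\max(\hat P(J),P(J))\,\log(2m/\delta')/m}.$$
This implies $|\sqrt{\hat P(J)}-\sqrt{P(J)}|\le C\sqrt{\log(2m/\delta')/m}$. Apply it to closed intervals and their complements. The angle between two unit vectors is at most $\pi/2$ times their distance. Hence $P$ lies in the set (3) for a suitable $C_0\ge1$.

Every $Q$ in that set then has $d_{\rm int}(P,Q)\le\beta:=2C_0\sqrt{\log(2m/\delta')/m}$. Both $\log(2m/\delta')$ and $\log(e/\beta)$ are $O(\mathcal L+\log C_1)$, and $\kappa^{-2}=O(\mathcal L)$. For large $C_1$ we therefore have $\beta\le1/2$ and $7\beta^2\log(e/\beta)\le\kappa^2/(49N)$.

Lemma 3 gives $Q'\in\mathcal G$ with $\mu(Q')=\mu(Q)$ and $h(P,Q')\le\kappa/(7\sqrt N)$. This proves (b), and together with Lemma 2 it proves (a).

For (c), apply Lemma 4 to $Q'$ with $\eta=1/(24N')$. The resulting law is within distance $1/(2\sqrt{N'})$ of $Q'$, hence within $1/\sqrt{N'}$ of $P$. Its mean is at least $\mu(Q)+\kappa/N'$. ∎

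Let $\mathcal E$ be the event that every query satisfies Lemma 5. There are at most $nT$ queries, each using fresh samples, so $\mathbb P(\mathcal E)\ge1-\delta\epsilon^2$.

### A.3 Correctness and cost of elimination

Assume $\mathcal E$. The best arm always survives, because $u_*\ge\mu_*\ge\ell_{\hat\imath}$.

In round $T$ every arm is queried at level $U$, so all widths are below $\epsilon$ and the inequalities in Step 4 hold. Thus they hold whenever the algorithm returns. If $\hat\imath\ne*$, they give $\mu_*\le u_*<\ell_{\hat\imath}+\epsilon\le\mu_{\hat\imath}+\epsilon$. So the output is $\epsilon$-optimal.

**Lemma 6.** *Assume $\mathcal E$, and let $(N_i)$ be a certificate with sum $B$. If round $t+1$ is played, then $|S_{t+1}|\,U^{b_t}\le2B$.*

*Proof.* For $t=0$ this follows from $B\ge n$. Let $t\ge1$, $s=|S_{t+1}|$ and $M=U^{b_t}$. Since the algorithm did not stop, $s\ge2$. Suppose for contradiction that $sM>2B$.

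Let $A_k$ be the set of arms in $S_k$ with $u_i\ge\mu_*$ at the start of round $k$. These sets are nested and contain $*$. The arms of $A_k$ hold the top $|A_k|$ ranks. So each is queried at level at least $\min(U,m_k)$, where
$$m_k=|S_k|U^{x_k}/|A_k|\ \ge\ U^{x_k}.$$

**Part 1: $m_k<U$ for all $k\le t$.** Otherwise, after round $k$ each $j\in A_k$ has $u_j<\ell_j+\epsilon$. Each other arm of $S_k$ has $u_j<\mu_*<\ell_*+\epsilon$. The algorithm would then have stopped.

**Part 2: some $k\le t$ has $m_k\ge\min(N_*,M^2)$.** Assume $m_k<N_*$ for all $k\le t$.

Suppose $j\in A_k\setminus\{*\}$ has $N_j\le m_k$. Then $N_j<U$, so Lemma 5(c) and (1) give $u_j<\underline\mu(\nu_*,N_*)\le\mu_*$ after round $k$. Thus every $j\in A_{k+1}$, including $*$, has $N_j>m_k$. It follows that $|A_{k+1}|\le B/m_k$. For $k<t$ this gives
$$m_{k+1}\ge sU^{x_{k+1}}m_k/B\ge m_kU^{x_{k+1}-b_t}.$$
Iterate from the first $k$ with $x_k\ge b_t$, using $m_k\ge U^{x_k}$ there. By (4),
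$$m_t\ge U^{b_t+F_t(b_t)}=\min(M^2,U).$$
Part 1 then forces $m_t\ge M^2$.

**Part 3.** Some $j\in S_{t+1}\setminus\{*\}$ has $N_j\le B/(s-1)\le2B/s<M\le U$. In round $t$ this arm was queried at level at least $U^{x_t}\ge M$. By Lemma 5(c) and (1),
$$u_j\le\underline\mu(\nu_*,N_*)-\kappa/M\le\mu_*-\kappa/M.$$
By Part 2, the best arm was queried at level at least $N_*$ or at least $M^2$. In the first case $\ell_*\ge\underline\mu(\nu_*,N_*)$ by Lemma 5(b). In the second, $\ell_*>\mu_*-\kappa/M$ by Lemma 5(a). Either way $u_j<\ell_*\le\ell_{\hat\imath}$, so $j$ was eliminated. This is a contradiction. ∎

### A.4 Proof of Theorem 1

On $\mathcal E$, Lemma 6 and (4) bound the cost of round $t+1$ by
$$2C_1\mathcal L^3(1+\log n)\,|S_{t+1}|\,U^{r_T+b_t}\le4C_1\mathcal L^4\epsilon^{-\alpha_T}B.$$
Sum over the rounds and take the infimum over certificates.

The cost never exceeds $2C_1\mathcal L^3nT\epsilon^{-2}$. So $\mathcal E^c$ adds at most $2C_1\mathcal L^3nT\le2C_1T\mathcal L^3H^*(\nu)$ to the expectation. ∎

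## B Proof of Theorems 2 and 3

View each arm as a list of independent rewards, revealed in order. Suppose an event depends on the list of arm $i$ only through its first $m_i$ entries. Changing the laws of some arms then changes the probability of the event by at most the total variation distance between the joint laws of those prefixes. We call this the *prefix bound*.

### B.1 Proof of Theorem 2

Let $e_i$ be the expected number of pulls of arm $i$, which we may assume is finite. We claim that $N_i=256(e_i+1)$ is a certificate.

Suppose (1) fails for $j$. Then there are $Q_j,Q_*\in\mathcal G$ with $\mu(Q_j)>\mu(Q_*)$ and $h^2(\nu_i,Q_i)\le1/N_i$ for $i\in\{j,*\}$. Consider the event that the algorithm returns $*$ after at most $8e_i$ pulls of each $i\in\{j,*\}$. By Markov's inequality, it has probability at least $0.9-2/8=0.65$ under $\nu$.

By the prefix bound, substituting $Q_j,Q_*$ lowers this probability by at most $\sqrt{16/256}=1/4$. Arm $*$ is suboptimal in the new instance, which contradicts $\delta$-correctness.

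Next, the event that the algorithm returns $*$ without pulling $j$ keeps its probability when $\nu_j$ is shifted above $\mu_*$. So it has probability at most $\delta$, and $e_j\ge1-2\delta\ge1/2$ for $j\ne*$. Hence $n\le4\sum_ie_i$, and $H^*(\nu)\le1280\sum_ie_i$. ∎

If the means of $\nu$ lie in $[\frac14,\frac34]$, Lemma 2 shows that this proof needs correctness only on instances with means in $[0,1]$.

### B.2 Arms with a ceiling

Let $w=2\sqrt{\log3}\approx2.096$. For $\Delta\in[0,\frac14]$, let $P_{y,\Delta}$ be the law of $y+w(\xi-\frac14)$, where $\xi$ is Bernoulli with parameter $\frac14-\Delta/w$. Its mean is $y-\Delta$.

**Lemma 7.** *We have $P_{y,\Delta}\in\mathcal G$ and $\mathrm{TV}(P_{y,\Delta}^{\otimes m},P_{y,0}^{\otimes m})\le\Delta\sqrt m$. For $N\ge576$,*
$$\overline\mu(P_{y,\Delta},N)\le y+30/N.$$

*Proof.* The Kearns–Saul inequality [18, 19] states that a Bernoulli$(p)$ variable satisfies
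$$\mathbb Ee^{\lambda(\xi-p)}\le e^{v(p)\lambda^2/2},\qquad v(p)=\frac{1-2p}{2\log((1-p)/p)}.$$
The function $v$ increases on $(0,\frac12)$, and $v(\frac14)=w^{-2}$. This proves the first claim. The second follows from Pinsker's inequality, since $\mathrm{KL}(P_{y,\Delta},P_{y,0})\le16\Delta^2/(3w^2)\le2\Delta^2$.

For the third claim take $y=0$. Let $Q\in\mathcal G$ have $h^2(P_{0,\Delta},Q)\le1/N$ and mean $\mu>0$. By Lemma 2, $\mu\le1/8$. Also, $Q$ puts mass at most $1/N$ outside the two atoms $-w/4$ and $3w/4$.

The convex function
$$f(x)=3^{-1/2}e^{wx/2}-1-\frac{8x}{3w}$$
vanishes at both atoms. It is nonnegative outside them and at least $-3$ between them. Hence $\mathbb E_Qf\ge-3/N$.

Put $z=w\mu/2<0.14$. The sub-Gaussian bound at $\lambda=w/2$ gives
$$\mathbb E_Qf\le e^z-1-\frac{4z}{3\log3}\le1.1z-1.2z.$$
Therefore $\mu\le z\le30/N$. ∎

### B.3 Proof of Theorem 3

Let $V=(8\epsilon)^{-2}\ge1$. For $0\le k\le g<T$, define
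$$d_{g,k}=b_g+F_k(b_g),\qquad\Delta_{g,k}=\tfrac14V^{-d_{g,k}/2},\qquad s_g=\max(V^{-b_g},8\epsilon).$$
The exponents $d_{g,k}$ are nondecreasing in $k$. By (4), they run from $d_{g,0}=b_g$ to $d_{g,g}=\min(2b_g,1)$. Hence $s_g/4\le\Delta_{g,k}\le1/4$.

For $0\le g\le T$, define the ceilings
$$y_g=\frac12+\frac1{8T}\sum_{j=g}^{T-1}s_j.$$
Since $s_j$ is nonincreasing, $y_g\le\frac12+s_g/8$ for $g<T$. Thus
$$y_g-\Delta_{g,k}\le\tfrac12-\Delta_{g,k}/2\le\tfrac12-\epsilon.\tag{5}$$

Split the arms into groups $G_0,\dots,G_T$, each of size at least $n/(4T)$. The *null prior* $\mathbb P_\circ$ is defined as follows.

- Every arm of $G_T$ has law $P_{1/2,\epsilon}$.
- For $g<T$, each arm of $G_g$ independently receives a depth $k\in\{0,\dots,g\}$ with probability $p_{g,k}$, and then has law $P_{y_g,\Delta_{g,k}}$.

Here $p_{g,k}=V^{b_g-d_{g,k}}/T$ for $k\ge1$, and $p_{g,0}\ge1/T$ is the remaining mass. So $p_{g,k}\ge V^{b_g-d_{g,k}}/T$ for every $k$.

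The *planted prior* $\mathbb P_g$, for $0\le g\le T$, picks a uniform arm $I\in G_g$ and replaces its law by $P_{y_g,0}$. By (5), $I$ is then the only $\epsilon$-optimal arm. All means lie in $[\frac14,\frac34]$.

**Part 1: planted instances are cheap.** Fix $g<T$, and let $\tau=y_g-s_g/(16T)=y_{g+1}+s_g/(16T)$. We build a certificate.

- Give $I$ the value $N_I=(48T/s_g)^2$. By Lemma 2, $\underline\mu(\nu_I,N_I)\ge\tau$.
- Give each other arm of $G_0,\dots,G_g$ the value $36/\Delta^2$, where $\Delta$ is its parameter. By Lemma 2 and (5), its $\overline\mu$ is at most $\frac12\le\tau$.
- Give each arm of a later group the value $576T/s_g$. By Lemma 7, its $\overline\mu$ is at most $\tau$.

An arm of the second kind has $\mathbb E[\Delta^{-2}]\le32V^{b_g}$. Also $1/s_g\le V^{b_g}$, and $N_I\le288T^2V^{b_g}/\epsilon\le9nV^{b_g}$. Hence
$$\mathbb E_g[H^*(\nu)]\le1200\,TnV^{b_g}.\tag{6}$$

**Part 2: the null forces overspending.** Let $\gamma=2^{-10}T^{-9}$. Run $A$, but abort just before any round $t$ in which it requests more than $\gamma nV^{x_t}$ pulls. Let $Z_t$ be the event of aborting at round $t$. All probabilities below refer to this truncated run.

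Under $\mathbb P_\circ$, pick $I\in G_T$ uniformly and independently. Its expected number of pulls is at most $4T^2\gamma V\le2^{-14}\epsilon^{-2}$. So it receives more than $\epsilon^{-2}/100$ pulls with probability at most $0.01$. It is returned with probability at most $4T/n\le0.02$.

Now consider the event that the run finishes, does not return $I$, and pulls $I$ at most $\epsilon^{-2}/100$ times. Under $\mathbb P_T$ it has probability at most $\delta$. By Lemma 7 and the prefix bound, it has probability at most $\delta+0.1$ under $\mathbb P_\circ$.

So under $\mathbb P_\circ$ the run finishes with probability at most $\delta+0.13<1/2$. We may therefore fix $g\in\{0,\dots,T-1\}$ with
$$\mathbb P_\circ(Z_{g+1})\ge1/(2T).\tag{7}$$

**Part 3: the planted arm stays hidden for $g$ rounds.** Let $\mathbb P_{g,k}$ be the null prior together with an independent uniform $I\in G_g$, conditioned on $I$ having depth $k$. It differs from $\mathbb P_g$ only in the law of arm $I$.

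Let $\eta=1/(16T^5)$. Let $E_k$ be the event that $I$ receives at most $\eta V^{d_{g,j}}$ pulls in round $j$, for each $1\le j\le k$. On $E_k$, arm $I$ receives at most $T\eta V^{d_{g,k}}$ pulls in the first $k$ rounds.

Suppose $D\subseteq E_k$ is determined by $I$, the internal randomness and the first $k$ rounds. Lemma 7 and the prefix bound give
$$|\mathbb P_g(D)-\mathbb P_{g,k}(D)|\le\Delta_{g,k}\sqrt{T\eta V^{d_{g,k}}}=\frac1{16T^2}.\tag{8}$$

Let $k<g$. Before conditioning, $I$ is independent of the run, and the conditioning event has probability $p_{g,k}$. So under $\mathbb P_{g,k}$, the expected number of pulls of $I$ in round $k+1$ is at most
$$\frac{\gamma nV^{x_{k+1}}}{|G_g|\,p_{g,k}}\le4T^2\gamma\,V^{d_{g,k}+x_{k+1}-b_g}\le4T^2\gamma\,V^{d_{g,k+1}}.$$
By Markov's inequality, $\mathbb P_{g,k}(E_k\setminus E_{k+1})\le4T^2\gamma/\eta=1/(16T^2)$.

The allocation for round $k+1$ is decided after round $k$, so (8) applies to $E_k\setminus E_{k+1}$. Summing over $k<g$ gives $\mathbb P_g(E_g^c)\le2g/(16T^2)$. Applying (8) once more, to $E_g\setminus Z_{g+1}$, gives
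$$\mathbb P_g(Z_{g+1})\ge\mathbb P_{g,g}(Z_{g+1})-\frac{2g+1}{16T^2}\ge\mathbb P_{g,g}(Z_{g+1})-\frac2{16T}.\tag{9}$$

It remains to compare $\mathbb P_{g,g}$ with the null. Let $K$ be the number of arms of depth $g$ in $G_g$. Under $\mathbb P_\circ$ it is binomial, with mean
$$\bar K=|G_g|\,p_{g,g}\ge\frac n{4T}\cdot\frac{V^{-1/2}}T\ge64T^2.$$
The law of the depths under $\mathbb P_{g,g}$ has density $K/\bar K$ with respect to their law under $\mathbb P_\circ$. So the total variation distance between these laws is at most $1/(2\sqrt{\bar K})\le1/(16T)$. The run depends on $I$ only through the depths. Together with (7) and (9), this yields
$$\mathbb P_g(Z_{g+1})\ge5/(16T).$$

**Part 4: conclusion.** By (6) and Markov's inequality, $H^*(\nu)\le19200\,T^2nV^{b_g}$ except with $\mathbb P_g$-probability $1/(16T)$. On $Z_{g+1}$, the original algorithm makes more than $\gamma nV^{x_{g+1}}=\gamma nV^{r_T+b_g}$ pulls. So with $\mathbb P_g$-probability at least $1/(4T)$,
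$$\frac{\widetilde N_T}{H^*(\nu)}\ge\frac{\gamma V^{r_T}}{19200\,T^2}\ge c\,T^{-11}\epsilon^{-\alpha_T}.$$
Some instance in the support of $\mathbb P_g$ attains at least this probability. ∎

### B.4 Arms with bounded variance

Theorems 1–3 also hold when $\mathcal G$ is the class of laws with variance at most 1. Lemma 2 uses only the variance bound. Lemma 3 uses only that $\mathcal G$ is closed downward in the convex order. Two lemmas need changes.

For Lemma 4, mix $Q$ with a point mass at $\mu(Q)+1/(8a)$, giving the point mass weight $\eta$. The variance of the mixture is at most $(1-\eta)+\eta(1-\eta)\le1$.

For Lemma 7, take $w=4/\sqrt3$, so that $P_{y,\Delta}$ has variance at most 1. Use $f(x)=(x+1/\sqrt3)(x-\sqrt3)$, which vanishes at both atoms and is at least $-4/3$. For $0<\mu\le1/8$,
$$-\frac4{3N}\le\mathbb E_Qf\le\mu^2-\frac{2\mu}{\sqrt3}\le-\mu.$$
All other steps are unchanged.
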